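\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[width=15.5cm,height=21cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\ka}{\varkappa}
\newcommand{\tht}{\vartheta}
\renewcommand{\phi}{\varphi}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}

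\title{Irreducible factors and Galois groups\\
for the laplacian matrices of the cycles\\ with one rational weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L_{\al,n}$ be the laplacian matrix of the $n$-cycle in which one edge has weight $\al$ and the remaining edges have weight $1$.
About half of its eigenvalues do not depend on $\al$ and are given by a trigonometric formula.
For the other half, such formulas are known when $\al$ is $0$, $1/2$, or $1$.
We fix any other rational $\al$ and prove that the polynomial formed by these remaining eigenvalues is irreducible over $\bQ$
(after removing the factor $\la-1$ in two explicit families)
for all $n\le N$, with $O(\log\log N)$ exceptions.
If it is irreducible and $n$ satisfies three coprimality conditions, then its Galois group is the full symmetric group, so that for $n\ge12$ none of its roots is expressible by radicals.
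A similar irreducibility statement holds for the second difference matrices with generic rational perturbations in the four corners.
The irreducibility results follow from a theorem on the polynomials $F(z,z^n)$.
Under explicit conditions on the extreme coefficients of $F$, it extends Schinzel's irreducibility theorem to the reciprocal case, with the same bound for the number of exceptions.

\medskip
\textbf{Keywords}: eigenvalue, laplacian matrix, weighted cycle, Toeplitz matrix, lacunary polynomial, reciprocal polynomial, irreducibility, Galois group.

\medskip
\textbf{Mathematics Subject Classification (2020)}: 05C50, 15B05, 15A18, 11R09, 11R32.
\end{abstract}

\tableofcontents

\section{Introduction}

For $n\ge3$, consider the cycle with vertices $1,\dots,n$. Give the weight $\al$ to the edge $\{1,n\}$ and the weight $1$ to each of the other edges.
We write $L_{\al,n}$ for the corresponding laplacian matrix. Thus,
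\[
L_{\al,5}=
\begin{bmatrix}
1+\al&-1&0&0&-\al\\
-1&2&-1&0&0\\
0&-1&2&-1&0\\
0&0&-1&2&-1\\
-\al&0&0&-1&1+\al
\end{bmatrix}.
\]
Put $g(x)\eqdef4\sin^2(x/2)$.
Grudsky, Maximenko, and Soto-Gonz\'alez~\cite{GMS2022} found that
\begin{equation}\label{eq:defQ}
\det(\la I_n-L_{\al,n})
=Q_{\al,n}(\la)\prod_{0\le 2j\le n-1}\left(\la-g\left(\frac{2j\pi}{n}\right)\right),
\end{equation}
where $Q_{\al,n}$ is a monic polynomial of degree $\lfloor n/2\rfloor$.
For $0<\al<1$ they localized the roots of $Q_{\al,n}$ and obtained asymptotic expansions for them; see~\cite{GMS2023} for negative weights.
They also pointed out that they knew explicit formulas only for $\al\in\{0,1/2,1\}$.
The situation is similar for other tridiagonal Toeplitz matrices with perturbed corners~\cite{GMS2021,YC2008}:
a few values of the parameters give closed formulas, and for the rest one solves a trigonometric equation approximately.

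This raises two questions.
Does the factorization~\eqref{eq:defQ} continue?
Can the roots of $Q_{\al,n}$ be expressed by radicals, as the numbers $g(x)$ with $x\in\pi\bQ$ can?
We study these questions for fixed rational parameters and growing $n$.

The substitution $\la=2-z-z^{-1}$ turns the characteristic equations of all these matrices into equations $F(z,z^n)=0$, where the polynomial $F$ does not depend on $n$.
For $Q_{\al,n}$ we get
\begin{equation}\label{eq:quadrinomial}
z^{n+1}+cz^n-cz-1=0,\qquad c\eqdef2\al-1.
\end{equation}
The factorization of $F(z,z^n)$ is a classical subject.
Schinzel~\cite{Schinzel1969,Schinzel2000} described the non-reciprocal irreducible factors for large $n$.
Using results of Bombieri and Zannier (see~\cite{BMZ2007}), he later described all non-cyclotomic factors, provided that the polynomial itself is not reciprocal.
Better bounds and practical criteria are given in~\cite{Filaseta2022,FFK2000,SSS2018}.

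A characteristic equation is always reciprocal, because $\la$ does not change when $z$ is replaced by $z^{-1}$.
So it falls into the case that this theory leaves out; see the discussion in~\cite[Section~1]{Filaseta2022}.
For instance, Sawin, Shusterman, and Stoll~\cite{SSS2018} factor $z^N+kz^{N-1}\pm(lz+1)$ for all integers $k\ne l$, whereas~\eqref{eq:quadrinomial} has $k=l$.
For reciprocal families, irreducibility follows from Kronecker's theorem when the polynomial is monic and has just one root outside the unit disk, as in Salem's construction~\cite{Salem1945}.
Some other families were treated by Filaseta and Garoufalidis~\cite{FG2022} assuming Lehmer's conjecture.
Filaseta~\cite{Filaseta2022} observed that Dimitrov's theorem~\cite{Dimitrov2019} often gives lower bounds of order $n$ for the degrees of the non-cyclotomic factors.

In this paper we prove an unconditional irreducibility theorem for $F(z,z^n)$ that allows $F$ to be reciprocal.
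It imposes conditions on the extreme coefficients of $F$ and leaves $O(\log\log N)$ possible exceptions $n\le N$.
We apply it to $L_{\al,n}$ and to generic corner perturbations, and we compute the Galois groups for $L_{\al,n}$ when $n$ is not exceptional and lies in explicit residue classes.

The proof has two main steps.
First, we find the power sums of the roots near the unit circle, for every irreducible factor and for all exponents up to slightly more than $n$, with error $O(n^{3/4}\sqrt{\log n})$.
This is a quantitative relative of the equidistribution theorems of Bilu~\cite{Bilu1997} and Yuan~\cite{Yuan2008}.
The determinant inequality behind it is modeled on concentration estimates for determinantal processes, such as those of Breuer and Duits~\cite{BD2014}.
Second, we consider the outliers, i.e., the roots that stay away from the unit disk, both complex and $p$-adic.
We compare two factors, of different orders, that contain corresponding outliers.
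Congruences for the power sums, a tool familiar from the work of Dobrowolski~\cite{Dobrowolski1979} and Dimitrov, then produce a linear recurrence sequence with controlled denominators.
An argument in the spirit of Pisot's theorem~\cite[Chapter~I]{Salem1963} shows that these factors contain either all outliers or none.

The results are stated in Section~\ref{sec:main}.
Section~\ref{sec:charpol} deals with the characteristic polynomials.
The general theorem is proved in Sections~\ref{sec:localization} (localization), \ref{sec:det} (determinant inequality), \ref{sec:sums} (power sums), \ref{sec:comparison} (comparison of two factors), and~\ref{sec:irreducibility} (irreducibility).
The Galois groups are computed in Section~\ref{sec:galois}, and Section~\ref{sec:examples} contains examples.

\section{Main results}\label{sec:main}

Irreducibility always means irreducibility over $\bQ$.
We call a set of natural numbers \emph{very sparse} if it has $O(\log\log N)$ elements in $[1,N]$, as $N\to\infty$.
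We call a number \emph{trigonometric} if it equals $g(x)$ for some $x$ in $\pi\bQ$.

Let $\al\in\bQ\setminus\{0,1/2,1\}$. Write $2\al-1=a/b$ with coprime integers $a$ and $b$, $b\ge1$.
In the two cases
\begin{equation}\label{eq:two_families}
\al=\frac14,\ \ n\equiv4\pmod 6;\qquad\qquad \al=-\frac12,\ \ n\equiv2\pmod 6,
\end{equation}
the number $1$ is a root of $Q_{\al,n}$, and we put $\widetilde Q_{\al,n}(\la)\eqdef Q_{\al,n}(\la)/(\la-1)$.
In all other cases we put $\widetilde Q_{\al,n}\eqdef Q_{\al,n}$.

\begin{thm}[irreducibility for the weighted cycles]\label{thm:cycle}
Let $\al\in\bQ\setminus\{0,1/2,1\}$.
Then $\widetilde Q_{\al,n}$ is irreducible for all $n$ outside a very sparse set.
This set is finite if $b=1$, and also if $0<\al<1$ and $b$ is a prime power.
\end{thm}

\begin{thm}[Galois groups]\label{thm:galois}
Let $\al\in\bQ\setminus\{0,1/2,1\}$ and $n\ge3$. Suppose that $\widetilde Q_{\al,n}$ is irreducible and
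\begin{equation}\label{eq:coprime}
\gcd(n+1,a)=\gcd(n-1,b)=\gcd(n,a^2-b^2)=1.
\end{equation}
Then the Galois group of $\widetilde Q_{\al,n}$ over $\bQ$ is the full symmetric group of its roots.
In particular, if $n\ge12$, then none of these roots is expressible by radicals.
\end{thm}

The numbers $a$, $b$, $a^2-b^2$ are non-zero and pairwise coprime.
Hence, \eqref{eq:coprime} defines a set of positive density $\prod(1-1/p)$, where $p$ runs over the prime divisors of $ab(a^2-b^2)$.
By Theorem~\ref{thm:cycle}, the conclusion of Theorem~\ref{thm:galois} holds on all of this set except a very sparse part.
In particular, $0$, $1/2$, and $1$ are the only rational weights for which the spectrum of $L_{\al,n}$ is expressible by radicals for all large $n$.

Next, let $\de,\eps,\si,\tau$ be parameters.
As in~\cite[Section~3]{GMS2022}, take the $n\times n$ Toeplitz matrix with diagonals $-1,2,-1$ and write $2-\de$, $-\eps$, $-\si$, $2-\tau$ in the positions $(1,1)$, $(1,n)$, $(n,1)$, $(n,n)$.
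Denote the result by $J_n$, and put
\[
u\eqdef\de+\tau,\qquad v\eqdef\de\tau-\eps\si,\qquad \om\eqdef\eps+\si.
\]

\begin{thm}[irreducibility for corner perturbations]\label{thm:corners}
Let $\de,\eps,\si,\tau\in\bQ$.
Suppose that $z^2-uz+v$ has two different zeros, neither of them on the unit circle, and that
\[
\om^2\ne(1-v)^2,\qquad \om^2\ne u^2-4v.
\]
Then, for all $n$ outside a very sparse set, $\det(\la I_n-J_n)$ is the product of an irreducible polynomial and a polynomial of bounded degree with trigonometric roots.
\end{thm}

Theorems~\ref{thm:cycle} and~\ref{thm:corners} come from a statement about polynomials in two variables. Let
\[
F(z,w)=\sum_{i=0}^rF_i(z)w^i\in\bZ[z,w],\qquad r\ge1,\qquad A\eqdef F_r\ne0,\qquad B\eqdef F_{r-1},
\]
and let $P_n(z)\eqdef F(z,z^n)$. We use the following conditions.
\begin{enumerate}
\item[(F1)] $F$ is irreducible in $\bQ[z,w]$.
\item[(F2)] $F_0$ and $A$ have no zeros on the unit circle.
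\item[(F3)] The set $Z$ of the non-zero roots of $A$ is not empty, and $A'(\be)B(\be)\ne0$ for every $\be$ in $Z$.
\end{enumerate}

\begin{thm}[irreducibility of lacunary polynomials]\label{thm:lacunary}
Suppose that $F$ satisfies \textup{(F1)--(F3)}.
Then, for all $n$ outside a very sparse set, $P_n$ is the product of an irreducible polynomial and a polynomial of bounded degree whose non-zero roots are roots of unity.

The exceptional set is finite if each irreducible factor of $A$, other than $z$, has exactly one root of absolute value greater than $1$, the roots being counted in $\bC$ and in all fields $\overline{\bQ}_p$ together.
\end{thm}

We do not know whether the exceptional set is always finite.
The bound $O(\log\log N)$ comes from a gap principle, and we do not compute the implied constant.

The analytic ingredient is the next theorem.
Fix $\eta>0$ such that $A$ has no zeros with $1\le|z|\le1+\eta$, and put
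\begin{equation}\label{eq:gamma}
\ga_t\eqdef\frac1{2\pi\mathrm{i}}\oint_{|z|=1}\frac{B(z)}{A(z)}\,z^{t-1}\,dz\qquad(t\in\bZ).
\end{equation}
By (F2), $\ga_t$ decays exponentially as $|t|\to\infty$.

\begin{thm}[power sums of an irreducible factor]\label{thm:sums}
Suppose that $F$ satisfies \textup{(F1)--(F3)} and that $n$ is large enough.
Let $f$ be an irreducible factor of $P_n$ of degree $d$, and let $1\le m\le n+\sqrt n/4$. Then
\begin{equation}\label{eq:sums}
\sum_{f(\xi)=0,\ |\xi|\le1+\eta}\xi^m=-\frac dr\,\ga_{m-n}+O\left(n^{3/4}\sqrt{\log n}\right),
\end{equation}
where the implied constant depends only on $F$.
\end{thm}

\section{Characteristic polynomials}\label{sec:charpol}

Let $U_n$ be the Chebyshev polynomials of the second kind and $x=(2-\la)/2$.
By~\cite[Proposition~6]{GMS2022},
\[
\det(J_n-\la I_n)=U_n(x)-uU_{n-1}(x)+vU_{n-2}(x)-\om.
\]
For $\la=2-z-z^{-1}$ we have $U_n(x)=(z^{n+1}-z^{-n-1})/(z-z^{-1})$. Therefore
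\begin{equation}\label{eq:charpol}
z^n(z^2-1)\det(J_n-\la I_n)=\Phi(z,z^n),
\end{equation}
where
\[
\Phi(z,w)\eqdef(z^2-uz+v)w^2-\om(z^2-1)w-(vz^2-uz+1).
\]

For $L_{\al,n}$ we have $u=1-c$, $v=-c$, $\om=1+c$, and
\[
\Phi(z,w)=(z-1)(w-1)\bigl((z+c)w-(cz+1)\bigr).
\]
Put
\[
P_{\al,n}(z)\eqdef(bz+a)z^n-(az+b).
\]
Since $z(\mu-\la)=z^2+(\mu-2)z+1$, formulas~\eqref{eq:defQ} and~\eqref{eq:charpol} give
\begin{equation}\label{eq:PQ}
P_{\al,n}(z)=b\,(z-1)(z+1)^{n-2\lfloor n/2\rfloor}\prod_{Q_{\al,n}(\mu)=0}\bigl(z^2+(\mu-2)z+1\bigr).
\end{equation}
The multiple roots of $P_{\al,n}$ are controlled by the identity
\begin{equation}\label{eq:W}
z(bz+a)P_{\al,n}'(z)-\bigl(n(bz+a)+bz\bigr)P_{\al,n}(z)=W_n(z),
\end{equation}
where
\[
W_n(z)\eqdef nab(z^2+1)+\bigl(n(a^2+b^2)+b^2-a^2\bigr)z.
\]

\begin{prop}[trigonometric roots]\label{prop:trig}
Let $\al\in\bQ\setminus\{0,1/2,1\}$.
Then $\widetilde Q_{\al,n}$ has no trigonometric roots other than $0$ and $4$. For large $n$, it has no trigonometric roots at all.
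\end{prop}

\begin{proof}
Let $z\ne\pm1$ be a root of unity with $P_{\al,n}(z)=0$. Then
\[
cz(z^{n-1}-1)=1-z^{n+1}.
\]
Both sides are non-zero, since otherwise $z^2=1$.
For a root of unity $\zeta\ne1$, the $p$-adic valuation of $1-\zeta$ equals $1/(p^{i-1}(p-1))$ if $\zeta$ has order $p^i$, and equals $0$ otherwise.
So it lies in $[0,1]$, and it equals $1$ only for $p=2$, $\zeta=-1$.
The valuations of $c$ are integers, and they are not all zero.
Hence, either $z^{n+1}=-1$ and $c=\pm2$, or $z^{n-1}=-1$ and $c=\pm1/2$.

In the first case $z+z^{-1}=-2/c$, and in the second $z+z^{-1}=-2c$.
Thus $z$ has order $3$ or $6$. As $-1$ is a power of $z$, the order is $6$.
We obtain $\la=1$ and precisely the cases~\eqref{eq:two_families}.
In these cases $z$ is indeed a root, and it is simple because $W_n(z)=3(n\pm1)z\ne0$.

If $0$ or $4$ is a root of $Q_{\al,n}$, then $1$ or $-1$ is a multiple root of $P_{\al,n}$.
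This is impossible for large $n$, since $\pm W_n(\pm1)=n(a\pm b)^2+b^2-a^2$.
\end{proof}

\section{Localization of the roots}\label{sec:localization}

From here through the proof of Theorem~\ref{thm:lacunary}, $F$ satisfies (F1)--(F3), $D$ is its degree in $z$, and $n$ is large.

Let $p$ be a prime or $\infty$. Put $\Omega_\infty\eqdef\bC$, and $\Omega_p\eqdef\overline\bQ_p$ for a prime $p$.
We denote by $|\cdot|_p$ the usual absolute value on $\Omega_p$ and fix an embedding of $\overline\bQ$ into each $\Omega_p$. Put
\[
\cS\eqdef\{(p,\be)\colon\ \be\in Z,\ |\be|_p>1\},\qquad
\rho_\be\eqdef\frac{B(\be)}{A'(\be)}\ne0\quad(\be\in Z).
\]
The set $\cS$ is finite. It is not empty, since otherwise the elements of $Z$ would be roots of unity by Kronecker's theorem, contrary to (F2).

\begin{prop}[outliers and regular roots]\label{prop:localization}
There are constants $K_p\ge1$, equal to $1$ for the primes not dividing the leading coefficient of $A$, such that the following holds for all large $n$.
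\begin{enumerate}
\item[\textup{(a)}] For every $(p,\be)$ in $\cS$, the polynomial $P_n$ has a simple root in $\Omega_p$ of the form
\begin{equation}\label{eq:outlier}
\xi_{n,p,\be}=\be-\rho_\be\,\be^{-n}(1+o(1)).
\end{equation}
\item[\textup{(b)}] For every $p$, all other roots $\xi$ of $P_n$ in $\Omega_p$ satisfy $|\xi|_p^n\le K_p$.
\item[\textup{(c)}] All but at most $2D$ complex roots of $P_n$ satisfy $K_\infty^{-1}\le|\xi|^n\le K_\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
For $|z|_p\ge1$ we have
\begin{equation}\label{eq:top_terms}
z^{-rn}P_n(z)=A(z)+B(z)z^{-n}+O\bigl(|z|_p^{D-2n}\bigr).
\end{equation}
Surround the points $\be$ with $|\be|_p>1$ by small disjoint closed disks contained in $\{|z|_p>1\}$.
By Rouch\'e's theorem or Hensel's lemma, each disk contains exactly one root $\xi$ of $P_n$, and this root is simple.
By~\eqref{eq:top_terms}, $\xi-\be$ is exponentially small, so $\xi^n/\be^n\to1$.
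Using~\eqref{eq:top_terms} once more, we get~\eqref{eq:outlier}.

On the rest of the set $\{|z|_p>1\}$ we have $|A(z)|_p\ge c_p$ for some $c_p>0$; for $p=\infty$ this uses (F2).
A root $\xi$ lying there satisfies $c_p\le|A(\xi)|_p\le c_p'|\xi|_p^{D-n}$, where $c_p'=1$ for primes.
This gives (b) for $n\ge2D$.
If $p$ does not divide the leading coefficient of $A$, then there are no disks and $c_p=1$.

To prove (c), apply the same estimates also to $z^Dw^rF(1/z,1/w)$.
Its leading coefficient $z^DF_0(1/z)$ may have multiple zeros, but Rouch\'e's theorem still bounds the number of roots in the disks by $D$.
\end{proof}

We call the roots~\eqref{eq:outlier} \emph{outliers}, and the other roots in $\Omega_p$ \emph{regular}.
For large $n$, the regular roots are distinguished from the outliers by their absolute values.
In particular, the sum in~\eqref{eq:sums} runs over the regular complex roots of $f$.

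\section{A determinant inequality}\label{sec:det}

\begin{lem}\label{lem:det}
Let $Y$ be an operator on a complex Hilbert space, with $\|Y\|\le K$ and $K>0$.
Let $v_1,\dots,v_d$ be linearly independent vectors, $V$ their span, and $\Pi$ the orthogonal projection onto $V$.
Suppose that $s\ge1$ and that $Y$ maps into $V$ some subspace of $V$ of codimension at most $s$.
Let $\phi_1,\dots,\phi_d$ be bounded linear functionals such that $\phi_j\circ Y=y_j\phi_j$. Then
\[
\bigl|\det[\phi_j(v_i)]_{j,i=1}^d\bigr|
\le\exp\left(-\frac{|y_1+\dots+y_d-\tr(\Pi Y)|^2}{4sK^2}\right)\prod_{j=1}^d\|\phi_j\|\,\|v_j\|.
\]
\end{lem}

\begin{proof}
Multiplying $Y$ by a number of modulus $1$, we may suppose that
$R\eqdef\sum_jy_j-\tr(\Pi Y)$ is real and non-negative.
For real $t$, let $X_t$ be the map from $\bC^d$ with columns $e^{tY}v_i$. Put
\[
\psi(t)\eqdef\tfrac12\log\det(X_t^*X_t),\qquad \Pi_t\eqdef X_t(X_t^*X_t)^{-1}X_t^*.
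\]
Then $\Pi_t$ is the orthogonal projection onto $e^{tY}V$. From $X_t'=YX_t$ we get
\[
\psi'(t)=\Re\tr(\Pi_tY),\qquad \Pi_t'=(I-\Pi_t)Y\Pi_t+\Pi_tY^*(I-\Pi_t).
\]
Since $e^{tY}$ commutes with $Y$, the operator $(I-\Pi_t)Y\Pi_t$ has rank at most $s$.
Hence, $|\psi''(t)|\le2sK^2$ and
\[
\psi(t)\le\sum_j\log\|v_j\|+t\Re\tr(\Pi Y)+sK^2t^2.
\]
On the other hand, Hadamard's inequality in an orthonormal basis of $e^{tY}V$ gives
\[
e^{t\Re\sum_jy_j}\,\bigl|\det[\phi_j(v_i)]\bigr|=\bigl|\det[\phi_j(e^{tY}v_i)]\bigr|\le e^{\psi(t)}\prod_j\|\phi_j\|.
\]
Combine the last two inequalities and take $t=R/(2sK^2)$.
\end{proof}

\section{Asymptotic formulas for the power sums}\label{sec:sums}

We are going to apply Lemma~\ref{lem:det} to a generalized Vandermonde determinant.
The next lemma will guarantee that this determinant is not zero.
Given $k\ge1$, put
\[
E_l\eqdef\lfloor ln/k\rfloor\qquad(l\ge0).
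\]
Notice that $E_{l+k}=E_l+n$ and $E_{l+l'}-E_l-E_{l'}\in\{0,1\}$.

\begin{lem}\label{lem:independence}
Let $f$ be an irreducible factor of $P_n$ of degree $d$, and let $H\ge1$ be an integer such that $kr(H+rD)<d$.
Then the monomials $z^{E_l+i}$, with $0\le l<kr$ and $0\le i<H$, are linearly independent over $\bQ$ modulo $f$.
\end{lem}

\begin{proof}
By (F1), $\mathcal K\eqdef\bQ(z)[w]/(F)$ is a field of degree $r$ over $\bQ(z)$.
The equation $F=0$ can be written as $A(z)+B(z)w^{-1}+\dots=0$.
By (F3), $w^{-1}$ is a local parameter at the point $(\be,\infty)$, where $\be\in Z$.
So $\mathcal K$ has a valuation with integer values in which $w$ has order $-1$ and $z$ has order $0$.
Therefore the equation $y^k=wz^{kE_1-n}$ defines a field $\mathcal L=\bQ(z)(y)$ of degree $kr$ over $\bQ(z)$.

Put $\ee_l\eqdef y^lz^{E_l-lE_1}$. Then $\ee_0,\dots,\ee_{kr-1}$ is a basis of $\mathcal L$ over $\bQ(z)$, $\ee_{l+k}=w\ee_l$, and
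\begin{equation}\label{eq:rules}
z\,\ee_l\ee_{l'}=z^{1+E_l+E_{l'}-E_{l+l'}}\,\ee_{l+l'},\qquad
A\,\ee_l=-\sum_{j<r}F_j\,\ee_{l-(r-j)k}\quad(l\ge kr).
\end{equation}
Let $G=\sum_{l<kr}q_l\ee_l$, where $q_l\in\bQ[z]$ have degrees less than $H$ and are not all zero.
Using the first rule once and the second one at most $r$ times, we obtain
\begin{equation}\label{eq:mult_matrix}
zA^rG\,\ee_l=\sum_{l'<kr}N_{l,l'}(z)\,\ee_{l'}\qquad(0\le l<kr),
\end{equation}
where $N_{l,l'}\in\bQ[z]$ have degrees at most $H+rD$.
Since $\mathcal L$ is a field, $\det[N_{l,l'}]$ is a non-zero polynomial. Its degree is less than $d$.

Let $\xi$ be a root of $f$.
The rules~\eqref{eq:rules}, and hence~\eqref{eq:mult_matrix}, remain true if we replace $z$ by $\xi$ and $\ee_l$ by $\xi^{E_l}$.
If $\sum_lq_l(\xi)\xi^{E_l}=0$, then the matrix $[N_{l,l'}(\xi)]$ annihilates the non-zero vector $[\xi^{E_l}]_{l<kr}$.
Then $\xi$ is a root of $\det[N_{l,l'}]$, which is impossible because $\xi$ has degree $d$.
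\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sums}]
By Proposition~\ref{prop:localization}, each term of the sum is $O(1)$. So we may suppose that $d>n^{3/4}$.
By Dirichlet's approximation theorem, there are coprime integers $h$ and $k$ with
\[
1\le k\le\sqrt n,\qquad|km-hn|\le\sqrt n.
\]
Our bounds for $m$ imply that $0\le h\le k$.

\emph{Step 1: a lower bound for a determinant.}
Let $H$ be the greatest integer with $kr(H+rD)<d$. Then $H\ge1$ and $d-krH=O(k)$.
Let $\cB_0$ be the set of the pairs $(l,i)$ with $0\le l<kr$ and $0\le i<H$.
By Lemma~\ref{lem:independence}, we can add to $\cB_0$ some $O(k)$ pairs $(0,i)$ with $0\le i<d$, and obtain a set $\cB$ such that the monomials $z^{E_l+i}$, $(l,i)\in\cB$, form a basis of $\bQ[z]/(f)$. Thus
\[
\Delta\eqdef\det\bigl[\xi^{E_l+i}\bigr]_{f(\xi)=0,\ (l,i)\in\cB}\ne0.
\]
The number $\Delta^2$ is a symmetric polynomial in the roots of $f$, with integer coefficients and of degree $O(n)$ in each root.
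If $f$ is taken primitive in $\bZ[z]$, then its leading coefficient divides that of $A$.
Hence, $\Delta^2$ is a non-zero rational number with denominator $e^{O(n)}$, and $|\Delta|\ge e^{-O(n)}$.

Put $\ka\eqdef1+\log K_\infty$.
Let $\xi_1,\dots,\xi_{d_1}$ be the roots of $f$ with $e^{-\ka}\le|\xi|^n\le e^\ka$.
There are at most $2D$ other roots, and they are bounded, so the entries in their rows are at most $e^{O(n)}$.
Expanding $\Delta$ along these rows, we find a subset $\cB_1$ of $\cB$, with $d_1$ elements, such that
\begin{equation}\label{eq:lower}
\left|\det\bigl[\xi_j^{E_l+i}\bigr]_{j\le d_1,\ (l,i)\in\cB_1}\right|\ge e^{-O(n)}.
\end{equation}
The sum in~\eqref{eq:sums} differs from $\sum_{j\le d_1}\xi_j^m$ by $O(1)$.

\emph{Step 2: an operator that represents multiplication by $z^m$.}
Consider the Hilbert space with an orthogonal basis of symbols $z^i\ee_l$, where $i\in\bZ$ and $0\le l<kr$, and with $\|z^i\ee_l\|\eqdef e^{2\ka|i|/n}$.
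The functionals defined by $\phi_j(z^i\ee_l)\eqdef\xi_j^{E_l+i}$ satisfy
\[
\|\phi_j\|^2\le kr\,e^{2\ka r}\sum_{i\in\bZ}e^{-2\ka|i|/n}=O(kn).
\]
Multiplication by $z^s$ has norm at most $e^{2\ka|s|/n}$.
The Laurent series of $F_0/A,\dots,F_{r-1}/A$ converge in a fixed neighborhood of the unit circle.
So they define multiplication operators of norm $O(1)$, compatible with the evaluation at the points $\xi_j$.

Put $s_l\eqdef m+E_l-E_{l+h}$. Then $|s_l|\le\sqrt n/k+1$. Define
\[
Y(q\,\ee_l)\eqdef
\begin{cases}
z^{s_l}q\,\ee_{l+h},& l+h<kr,\\[1ex]
-z^{s_l}q\displaystyle\sum_{j<r}\frac{F_j}{A}\,\ee_{l+h-(r-j)k},& l+h\ge kr.
\end{cases}
\]
This is a sum of $r+1$ operators, each of which sends different blocks to different blocks. Hence, $\|Y\|=O(1)$.
Since $P_n(\xi_j)=0$, we have $\phi_j\circ Y=\xi_j^m\phi_j$.

Let $V_0$ and $V$ be spanned by the vectors $z^i\ee_l$ with $(l,i)$ in $\cB_0$ and in $\cB_1$, respectively.
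If $q$ is a polynomial of degree less than $H-D-2|s_l|$, then the vector $Az^{|s_l|}q\,\ee_l$ and its image under $Y$ both belong to $V_0$.
These vectors span a subspace of $V_0$ of codimension at most
\[
\sum_{l<kr}(D+2|s_l|)=O(\sqrt n).
\]
Moreover, $V\cap V_0$ has codimension $O(k)$ in $V$ and in $V_0$.
So $Y$ maps into $V$ a subspace of $V$ of codimension $O(\sqrt n)$.
The basis vectors of $V$ have norms $O(1)$. Therefore Lemma~\ref{lem:det} and~\eqref{eq:lower} give
\begin{equation}\label{eq:sum_minus_trace}
\Bigl|\sum_{j\le d_1}\xi_j^m-\tr(\Pi Y)\Bigr|^2=O\bigl(\sqrt n\cdot n\log n\bigr).
\end{equation}

\emph{Step 3: the trace.}
The number $\tr(\Pi Y)$ is the sum of the diagonal entries of $Y$ with indices in $\cB_1$.
If $k\ge2$, then $Y$ changes the class of $l$ modulo $k$. If $k=1$ and $h=0$, then $Y$ is the multiplication by $z^m$.
In both cases the trace is $0$.
Also, in these cases $h\le k-1$, so $n-m\ge\sqrt n-1$ and $d\,\ga_{m-n}=O(1)$.

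If $k=h=1$, then non-zero diagonal entries can occur only for $l=r-1$.
Each of them is the constant term of $-z^{m-n}B/A$, which is $-\ga_{m-n}$. Their number is $d/r+O(1)$.
In all cases, \eqref{eq:sum_minus_trace} yields~\eqref{eq:sums}.
\end{proof}

\section{Comparison of two factors}\label{sec:comparison}

Let $\mu$ be the M\"obius function. We use the necklace polynomials
\[
M_m(x)\eqdef\frac1m\sum_{j\mid m}\mu(m/j)\,x^j.
\]
By the Gauss congruence, $M_m$ maps $\bZ$ into $\bZ$. By continuity, it maps $\bZ_p$ into $\bZ_p$.
We need a version for numbers that are only nearly integral.

\begin{lem}\label{lem:gauss}
Let $p$ be a prime and $R\ge1$. Suppose that all roots $\xi_1,\dots,\xi_d$ of a polynomial over $\bQ_p$ satisfy $|\xi_l|_p\le R$. Then
$\bigl|\sum_lM_m(\xi_l)\bigr|_p\le R^{2m}$ for every $m\ge1$.
\end{lem}

\begin{proof}
The power series over $\bQ_p$ with constant term $1$, whose $i$th coefficient has absolute value at most $R^i$ for every $i$, form a multiplicative group.
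So we can recursively write
\[
\prod_l(1-\xi_lX)=\prod_{i\ge1}(1-x_iX^i),\qquad x_i\in\bQ_p,\quad|x_i|_p\le R^i.
\]
Logarithmic differentiation gives $\sum_l\xi_l^j=\sum_{i\mid j}i\,x_i^{j/i}$. Therefore
\[
\sum_lM_m(\xi_l)=\sum_{i\mid m}M_{m/i}(x_i).
\]
Let $k=m/i$. If $|x_i|_p\le1$, then $|M_k(x_i)|_p\le1$.
Otherwise $|x_i|_p\ge p$, and we obtain $|M_k(x_i)|_p\le k|x_i|_p^k\le|x_i|_p^{2k}\le R^{2m}$.
\end{proof}

We define the \emph{type} of an irreducible factor $f$ of $P_n$ as the set of all $(p,\be)$ in $\cS$ such that $f(\xi_{n,p,\be})=0$.
The \emph{type} of a divisor of $A$ in $\bQ[z]$ is the set of all $(p,\be)$ in $\cS$ such that $\be$ is a root of this divisor.
For such a divisor, the roots in $\Omega_p$ of absolute value at most $1$ are called regular.

\begin{prop}[two factors of the same type]\label{prop:comparison}
Let $\cT\subseteq\cS$, and let $n$ run through a sequence tending to infinity.
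For each $n$, let $f$ be an irreducible factor of $P_n$ of type $\cT$, and let $\widetilde f$ be a polynomial of type $\cT$.
Suppose that one of the following conditions holds:
\begin{enumerate}
\item[\textup{(i)}] $\widetilde f$ is a fixed divisor of $A$, possibly constant;
\item[\textup{(ii)}] $\widetilde f$ is an irreducible factor of $P_{n'}$, where $n'-n\to+\infty$ and $n'\le n^{5/4}$.
\end{enumerate}
Then either $\cT=\cS$, or $\cT=\emptyset$ and $\deg f=o(n)$.
\end{prop}

\begin{proof}
Pass to an arbitrary subsequence along which $\deg f/(rn)$ has a limit $\tht$.
Let $\chi$ be the indicator function of $\cT$.
Since $\cS\ne\emptyset$, it suffices to prove that
\begin{equation}\label{eq:goal}
\chi(p,\be)=\tht\qquad\text{for all }(p,\be)\in\cS.
\end{equation}
Fix $t$ in $\bZ$, put $m=n+t$, and consider the rational number
\[
S_n(t)\eqdef\sum_{f(\xi)=0}M_m(\xi)-\sum_{\widetilde f(\xi)=0}M_m(\xi).
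\]
We compute it in each field $\Omega_p$, as $n\to\infty$.

\emph{The outliers.}
By~\eqref{eq:outlier}, $\xi_{n,p,\be}=\be(1+x)$ with $x=-\rho_\be\be^{-n-1}(1+o(1))$. For $j\le m$,
\[
\xi_{n,p,\be}^{\,j}-\be^j=\be^j\bigl(jx+O(m^2|x|_p^2)\bigr).
\]
Since $|1/m|_p\le m$, the divisors $j\le m/2$ give exponentially small contributions to the difference $M_m(\xi_{n,p,\be})-M_m(\be)$. The divisor $j=m$ gives $\be^mx+o(1)$. Hence,
\[
M_m(\xi_{n,p,\be})-M_m(\be)\to-\rho_\be\be^{t-1}.
\]
In case (ii), the same computation gives $M_m(\xi_{n',p,\be})-M_m(\be)\to0$, because $m-n'\to-\infty$.
Since $f$ and $\widetilde f$ have the same type, the large terms $M_m(\be)$ cancel.
So the total contribution of the non-regular roots in $\Omega_p$ tends to
\[
-\sum_{|\be|_p>1}\chi(p,\be)\rho_\be\be^{t-1}.
\]

\emph{The regular $p$-adic roots.}
They are distinguished by their absolute values, so they are the roots of factors of $f$ and $\widetilde f$ over $\bQ_p$.
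Apply Lemma~\ref{lem:gauss} with $R=K_p^{1/n}$ and $m\le2n$.
The contribution of these roots has absolute value at most $K_p^4$.

\emph{The regular complex roots.}
The number $m$ has $n^{o(1)}$ divisors.
Applying Theorem~\ref{thm:sums} to each of them and using the decay of~\eqref{eq:gamma}, we see that the contribution of $f$ tends to $-\tht\ga_t$.
The contribution of $\widetilde f$ tends to $0$. This is clear in case (i).
In case (ii), Theorem~\ref{thm:sums} bounds it by a constant multiple of
\[
\frac{n'}{n}\sum_{j\mid m}|\ga_{j-n'}|+n^{15/16-1+o(1)},
\]
and the first term decays exponentially in $n'-n$.

Thus, for fixed $t$, the rational numbers $S_n(t)$ have bounded denominators and converge in $\bC$.
So they are eventually equal to a rational number $S(t)$. For every $t$ in $\bZ$ and every prime $p$, we have obtained
\begin{gather}
S(t)=-\tht\ga_t-\sum_{|\be|_\infty>1}\chi(\infty,\be)\rho_\be\be^{t-1},\label{eq:S_complex}\\
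\Bigl|S(t)+\sum_{|\be|_p>1}\chi(p,\be)\rho_\be\be^{t-1}\Bigr|_p\le K_p^4.\label{eq:S_padic}
\end{gather}

Now we vary $t$. For $t<-D$, the residue theorem gives $\ga_t=-\sum_{|\be|_\infty>1}\rho_\be\be^{t-1}$. Hence,
\[
S(t)=\sum_{|\be|_\infty>1}\bigl(\tht-\chi(\infty,\be)\bigr)\rho_\be\be^{t-1}\to0\qquad(t\to-\infty).
\]
By~\eqref{eq:S_padic}, the numbers $S(t)$ with $t\le0$ have a common denominator.
So $S(t)=0$ when $-t$ is large.
Different geometric progressions are linearly independent, and we get~\eqref{eq:goal} for $p=\infty$.

For $t>D$, the residue theorem gives $\ga_t=\sum_{0<|\be|_\infty<1}\rho_\be\be^{t-1}$. Now~\eqref{eq:S_complex} becomes
\begin{equation}\label{eq:S_trace}
S(t)=-\tht\sum_{\be\in Z}\rho_\be\be^{t-1}.
\end{equation}
The last sum is rational, and it is non-zero for some $t>D$.
So $\tht$ is rational, and~\eqref{eq:S_trace} holds in every $\Omega_p$.
Substituting it into~\eqref{eq:S_padic}, we find that
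\[
\sum_{|\be|_p>1}\bigl(\chi(p,\be)-\tht\bigr)\rho_\be\be^{t-1}
\]
stays bounded in $\Omega_p$ as $t\to+\infty$.
After inverting a Vandermonde matrix, we see that each summand stays bounded.
Since $|\be|_p>1$, this proves~\eqref{eq:goal} for the primes.
\end{proof}

\section{Irreducibility}\label{sec:irreducibility}

We use two known results.
By Dimitrov's theorem~\cite{Dimitrov2019} (see also~\cite{MS2021}), a non-zero algebraic integer of degree $d$ that is not a root of unity has a conjugate of modulus at least $2^{1/(4d)}$.
By the theorem of Ihara, Serre, and Tate~\cite{Lang1965}, an irreducible complex plane curve with infinitely many points whose coordinates are roots of unity has an equation $z^iw^j=\zeta$, where $i,j\in\bZ$ and $\zeta$ is a root of unity.

\begin{lem}\label{lem:empty}
For all large $n$, every irreducible factor $f$ of $P_n$ of empty type, with $f(0)\ne0$, is cyclotomic up to a constant factor.
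\end{lem}

\begin{proof}
Suppose that there are counterexamples $f$ for infinitely many $n$, and take them primitive in $\bZ[z]$.
By Proposition~\ref{prop:comparison} with $\widetilde f=1$, their degrees satisfy $d=o(n)$.
By Gauss's lemma, the modulus of the leading coefficient of $f$ is
\[
\prod_{p<\infty}\ \prod_{f(\xi)=0}\max\{1,|\xi|_p\}\le\Bigl(\prod_{p<\infty}K_p\Bigr)^{d/n}.
\]
This is less than $2$ for large $n$, so the roots of $f$ are algebraic integers.
Dimitrov's theorem gives $2^{1/(4d)}\le K_\infty^{1/n}$, which contradicts $d=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lacunary}]
Let $\cT$ be a subset of $\cS$ different from $\emptyset$ and $\cS$.
Denote by $\mathcal E_\cT$ the set of all large $n$ such that $P_n$ has an irreducible factor of type $\cT$.
By case (ii) of Proposition~\ref{prop:comparison}, there exists $n_0$ such that no two elements $n,n'$ of $\mathcal E_\cT$ satisfy
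\[
n\ge n_0,\qquad n+n_0\le n'\le n^{5/4}.
\]
Hence, every interval $[x,x^{5/4}]$ with $x\ge n_0$ contains at most $n_0$ elements of $\mathcal E_\cT$.
So $\mathcal E_\cT$ is very sparse.
Under the additional hypothesis of the theorem, every $\cT$ is the type of a divisor of $A$, and $\mathcal E_\cT$ is finite by case (i).

Let $n$ be large and lie outside the finitely many sets $\mathcal E_\cT$.
The outliers are simple roots, so exactly one irreducible factor of $P_n$, counted with multiplicity, has type $\cS$.
All other factors have empty type. By Lemma~\ref{lem:empty}, their non-zero roots are roots of unity.

It remains to bound the total degree of these other factors.
The components of the curve $F=0$ are conjugate over $\bQ$.
If one of them had an equation $z^iw^j=\zeta$, then so would all, and $A$ would be a monomial, contrary to (F3).
Therefore the roots of unity that are roots of some $P_n$ belong to a fixed finite set.
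The multiplicity of a non-zero root is less than the number of terms of $P_n$, and the multiplicity of $0$ is at most $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Since $a\ne0$ and $a^2\ne b^2$, the polynomial $F(z,w)=(bz+a)w-(az+b)$ satisfies (F1)--(F3), and $P_n=P_{\al,n}$.
Let $n$ be large. By Proposition~\ref{prop:trig} and~\eqref{eq:PQ}, a non-trivial factorization of $\widetilde Q_{\al,n}$ would give $P_{\al,n}$ at least two non-cyclotomic irreducible factors with non-zero roots.
So the first statement follows from Theorem~\ref{thm:lacunary}.

Here $Z=\{-c\}$. The set $\cS$ has one element for each prime divisor of $b$, and one more if $|c|>1$.
In the cases listed in the second statement, it has exactly one element.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corners}]
Put $A(z)=z^2-uz+v$ and $A^*(z)=vz^2-uz+1$. Neither has zeros on the unit circle.

Suppose that $\om\ne0$. Since $A(\pm1)\ne0$, the polynomials $A$ and $\om(z^2-1)$ are coprime.
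So $\Phi$ satisfies (F2) and (F3), after clearing the denominators.
The discriminant of $\Phi$ with respect to $w$ equals $z^2G(z+z^{-1})$, where
\[
G(x)=(\om^2+4v)x^2-4u(1+v)x+4\bigl((1-v)^2+u^2-\om^2\bigr).
\]
The discriminant of $G$, viewed as a polynomial of formal degree $2$, is
\[
16\bigl((1-v)^2-\om^2\bigr)\bigl(u^2-4v-\om^2\bigr)\ne0.
\]
Moreover, $G(\pm2)=4A(\pm1)^2\ne0$.
So $z^2G(z+z^{-1})$ has a simple zero and is not a square. This proves (F1), and we apply Theorem~\ref{thm:lacunary} to $\Phi$.

Suppose that $\om=0$. Then $v\ne1$, so $A$ and $A^*$ are coprime.
We apply Theorem~\ref{thm:lacunary} to $A(z)w-A^*(z)$, with $2n$ instead of $n$.

In both cases the result follows from~\eqref{eq:charpol}, because $2-z-z^{-1}$ is trigonometric exactly when $z$ is a root of unity.
\end{proof}

\section{Galois groups}\label{sec:galois}

Once irreducibility is known, we can use the argument with inertia groups that Osada~\cite{Osada1987} applied to trinomials.

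\begin{proof}[Proof of Theorem~\ref{thm:galois}]
Let $p$ be a prime. If $W_n$ vanishes identically modulo $p$, then $p$ divides both $nab$ and $n(a^2+b^2)+b^2-a^2$.
Thus $p$ divides $a$ and $n+1$, or $b$ and $n-1$, or $n$ and $a^2-b^2$.
All three cases are excluded by~\eqref{eq:coprime}.

Choose a prime ideal over $p$ in the splitting field of $P_{\al,n}$, and reduce the $n+1$ roots to points of $\overline{\mathbb F}_p\cup\{\infty\}$.
If $p\nmid b$, then $0$ and $\infty$ do not occur.
If $p\mid b$, then $P_{\al,n}(z)\equiv a(z^n-z)$, and each of them occurs once.
By~\eqref{eq:W}, a finite point that occurs $\nu$ times is a zero of the reduction of $W_n$ of order at least $\nu-1$.
Since this reduction is non-zero and has degree at most $2$, the multiplicities satisfy
\begin{equation}\label{eq:multiplicities}
\sum(\nu-1)\le2.
\end{equation}

By~\eqref{eq:PQ}, each root of $\widetilde Q_{\al,n}$ corresponds to a pair $\{z,z^{-1}\}$ of roots of $P_{\al,n}$.
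Divide the roots of $\widetilde Q_{\al,n}$ into classes according to the reduction of this pair.
A class with $s$ elements contributes at least $2(s-1)$ to~\eqref{eq:multiplicities}.
So at most one class has two elements, and all other classes have one.
The inertia group preserves each class. Hence, each of its elements acts on the roots of $\widetilde Q_{\al,n}$ as the identity or as a transposition.

By Minkowski's theorem, $\bQ$ has no non-trivial extension unramified at all primes, so the inertia groups generate the Galois group.
A transitive permutation group generated by transpositions is the full symmetric group.
For $n\ge12$ the degree of $\widetilde Q_{\al,n}$ is at least $5$, and this group is not solvable.
\end{proof}

\section{Examples}\label{sec:examples}

Let $\al=1/3$ and $n=11$. Then $a=-1$, $b=3$, and~\eqref{eq:coprime} holds.
In the variable $x=2-\la$, the polynomial $Q_{\al,n}$ is proportional to
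\[
3x^5-x^4-12x^3+3x^2+9x-1.
\]
Its roots lie in $(-2,2)$. If it were reducible, it would have a monic integer factor, whose roots would give trigonometric eigenvalues by Kronecker's theorem.
Proposition~\ref{prop:trig} excludes this.
So the Galois group is the symmetric group of degree $5$, and the spectral gap of $L_{1/3,11}$ is not expressible by radicals.

This elementary argument fails when $b$ has two prime divisors.
Let $\al=7/12$, so that $a=1$ and $b=6$. For $n=4$ we get
\[
6x^2+7x-5=(2x-1)(3x+5),
\]
and the spectrum of $L_{7/12,4}$ is $\{0,\,3/2,\,2,\,11/3\}$.
Here the primes $2$ and $3$ go to different factors.
Theorem~\ref{thm:cycle} says that this happens for at most $O(\log\log N)$ orders $n\le N$.

Finally, take $\de=\tau=0$ and $\eps=\si\in\bQ\setminus\{0,\pm1\}$. These matrices belong to the family studied in~\cite{GMS2021}.
Theorem~\ref{thm:corners} does not apply, since $\om^2=u^2-4v$ and
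\[
\Phi(z,w)=\bigl((z-\eps)w+1-\eps z\bigr)\bigl((z+\eps)w-1-\eps z\bigr).
\]
However, both factors satisfy (F1)--(F3) after clearing the denominators.
By Theorem~\ref{thm:lacunary}, for all $n$ outside a very sparse set, the characteristic polynomial has exactly two irreducible factors with non-trigonometric roots.

\end{document}
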